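# THE PRICE OF LIPSCHITZ CONTINUITY IN DEGENERATE NONLINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Robinson showed that the solution of a nonlinear program need not be Lipschitzian in the data, even if the Mangasarian–Fromovitz condition holds and the strong second-order condition holds at every multiplier. For $C^2$ programs satisfying these conditions, we study the least local Lipschitz constant, as $\varepsilon\to0$, of *any* rule returning a feasible point within $\varepsilon$ of the solution.

Let the values and gradients of the constraints be perturbed. This constant has exact order $1/\varepsilon$ whenever the multiplier is not unique and the active gradients do not span the space. For projection onto a polyhedron with no more active constraints than variables, with perturbations in the Euclidean norm, the coefficient of $1/\varepsilon$ is exactly one quarter of the circumradius of the multiplier set. In the maximum norm, the worst coefficient over normalized problems with $m$ inequalities is asymptotic to $\sqrt{(\log m)/8}$.

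AMS Subject Classification: 90C31, 90C30, 46B80

Key Words: Nonlinear programming, Lipschitz approximation, Nonunique multipliers

**SIGNIFICANCE AND EXPLANATION**

An optimization problem used inside a feedback law may react arbitrarily steeply to small changes in its data. The usual remedy is to accept a small error in return for a bounded sensitivity. We prove limits on this exchange that apply to every method, and show that they are attained for natural classes of problems. They are governed by the size of the set of Lagrange multipliers.

## 1. Introduction

Consider the problem

$$\text{minimize } f(x,p)\quad\text{subject to}\quad g(x,p)\in Q^\circ, \tag{1.1}$$

where $x\in\mathbb R^n$, $p$ lies in a finite-dimensional normed space $P$, and $f,g$ are $C^2$ in $(x,p)$. For a given index set $J$,

$$Q=\{u\in\mathbb R^m: u_j\ge0\ (j\in J)\},\qquad Q^\circ=\{y: y_j\le0\ (j\in J),\ y_j=0\ (j\notin J)\}.$$

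We write $|\cdot|$ for Euclidean norms, $\|\cdot\|$ for the norm on $P$ and for a chosen norm on $\mathbb R^m$, and $\|\cdot\|_*$ for the dual of the latter. Primes on functions denote derivatives in $x$.

Let $x_0$ be stationary for $p=p_0$. After discarding inactive constraints, we may suppose $g(x_0,p_0)=0$. Put $\mathcal L=f+\langle u,g\rangle$ and

$$A=g'(x_0,p_0),\quad H(u)=\mathcal L''(x_0,u,p_0),\quad U_0=\{u\in Q: f'(x_0,p_0)+A^Tu=0\}.$$

Two hypotheses are in force throughout.

**(H1)** The rows $A_j$, $j\notin J$, are independent, and some $d$ satisfies $A_jd=0$ for $j\notin J$ and $A_jd<0$ for $j\in J$.

**(H2)** There is $\mu>0$ such that $\langle h,H(u)h\rangle\ge\mu|h|^2$ whenever $u\in U_0$ and $A_jh=0$ for all $j$ with $j\notin J$ or $u_j>0$.

For $p$ near $p_0$ there is then a locally unique solution $x(p)$. For a small neighborhood $N$ of $p_0$, let $\Lambda_N(\varepsilon)$ be the infimum of the Lipschitz constants of maps $G:N\to\mathbb R^n$ satisfying

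$$g(G(p),p)\in Q^\circ,\qquad |G(p)-x(p)|\le\varepsilon\qquad(p\in N).$$

The lower and upper *prices of Lipschitz continuity* are

$$\Pi^-=\inf_N\liminf_{\varepsilon\downarrow0}\varepsilon\Lambda_N(\varepsilon),\qquad \Pi^+=\inf_N\limsup_{\varepsilon\downarrow0}\varepsilon\Lambda_N(\varepsilon).$$

Section 3 bounds $\Pi^+$ for all perturbations and all norms. The lower bounds concern the *full perturbation* of a given problem:

$$f(x,p)=f_0(x),\quad g(x,p)=g_0(x)+E(x-x_0)+y,\quad p=(E,y),\quad p_0=0. \tag{1.2}$$

Here $\|p\|=\|E\|+\|y\|$, with any matrix norm. In Section 4 we show that if $\ker A\ne\{0\}$, then $\Pi^->0$ exactly when the multiplier is not unique. If $y$ has the Euclidean norm, $m\le n$, and $H(u)=\mu I$ on $U_0$, we obtain

$$\Pi^-=\Pi^+=\frac{\operatorname{rad}U_0}{4\mu},$$

where $\operatorname{rad}U_0$ is the radius of the smallest Euclidean ball containing $U_0$.

Section 5 treats the maximum norm. Consider all problems with $m$ inequalities and any number of variables, normalized by $\mu=1$ and $\sum u_j\le1$ on $U_0$. The suprema of $\Pi^-$ and $\Pi^+$ over this class are both

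$$(1+o(1))\sqrt{(\log m)/8}\qquad(m\to\infty).$$

Thus no bound independent of the number of constraints is possible. We also show that log-sum-exp smoothing misses this constant by a factor of at least $\sqrt2$.

Earlier work has mostly concerned the exact solution. It is Lipschitzian if the active gradients are independent (Robinson [15]), or if a constant rank condition holds (Liu [10], Ralph and Dempe [14]). Under (H1) and (H2) alone it is upper Lipschitzian at $p_0$ [16] and Hölder continuous of order $1/2$ (Gfrerer [8]). The last example of [16], which refuted a conjecture of Daniel [5], shows that it need not be Lipschitzian. Mestres, Allibhoy and Cortés [11] discuss the consequences for feedback control. Agrawal, Lee and Panagou [1] construct feasible Lipschitzian substitutes for the solution, without a prescribed accuracy.

The order $O(1/\varepsilon)$, with an unspecified constant, follows routinely from Hölder continuity. We know of no earlier determination of the constant or of its growth with $m$. The closest lower bounds that we know are those of Epasto et al. [7], who find the order of the best trade-off for soft-max maps into a simplex, and the obstructions to Lipschitz approximation in Banach spaces described in [3]. Our examples build on the nearly parallel constraints of [16]. Other borrowed techniques are credited where they occur.

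Our results have two limitations. The upper bound is an existence theorem and supplies no formula for $G$. For general Hessians, our upper and lower constants need not agree.

## 2. A consequence of the strong second-order condition

We use the following known facts. Under (H1) and (H2), for each $p$ near $p_0$ there is exactly one stationary point $x(p)$ in a fixed neighborhood of $x_0$, and it is continuous in $p$ [9, Th. 7.2]. It is a local minimizer [16, Th. 3.3]. The set $U_0$ is compact and convex, and the distance to $U_0$ of any multiplier at $x(p)$ tends to zero as $p\to p_0$ [16, Th. 3.2].

Let $B:P\to\mathbb R^m$ be the derivative of $g$ in $p$ at $(x_0,p_0)$. The next lemma sharpens the usual proof of Hölder continuity by retaining the multipliers.

**LEMMA 2.1:** *For each $\delta\in(0,\mu)$ there are a neighborhood $N$ of $p_0$ and a map $u:N\to U_0$ such that, for $p,q\in N$,*

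$$(\mu-\delta)|x(p)-x(q)|^2\le\langle u(p)-u(q),B(p-q)\rangle+\delta\|p-q\|. \tag{2.1}$$

PROOF: Choose a multiplier $v(p)$ at $x(p)$, and let $u(p)$ be its projection on $U_0$. Suppose (2.1) fails along sequences $p,q\to p_0$. We may assume $u(p)\to u^1$ and $u(q)\to u^2$. Put $\tilde u=(u^1+u^2)/2$ and $z=x(q)-x(p)$.

Feasibility and complementarity give

$$f(x(q),q)-f(x(p),p)\ge\mathcal L(x(q),v(p),q)-\mathcal L(x(p),v(p),p).$$

Insert $\mathcal L(x(q),v(p),p)$ and use stationarity of $x(p)$. The right side becomes

$$f_p(x_0,p_0)(q-p)+\langle u(p),B(q-p)\rangle+\tfrac12\langle z,H(u^1)z\rangle+o(\|p-q\|+|z|^2).$$

Adding the inequality with $p$ and $q$ exchanged yields

$$\langle z,H(\tilde u)z\rangle\le\langle u(p)-u(q),B(p-q)\rangle+o(\|p-q\|+|z|^2).$$

Since (2.1) fails,

$$\langle z,H(\tilde u)z\rangle+(\delta+o(1))\|p-q\|<(\mu-\delta+o(1))|z|^2.$$

Hence eventually $z\ne0$ and $\|p-q\|=O(|z|^2)$. Along a subsequence, $z/|z|\to h$ with $\langle h,H(\tilde u)h\rangle\le\mu-\delta$, and

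$$[g(x(q),q)-g(x(p),p)]/|z|\to Ah.$$

Thus $A_jh=0$ for $j\notin J$. For $j\in J$, complementarity gives $A_jh\le0$ if $u^1_j>0$, and $A_jh\ge0$ if $u^2_j>0$. Since $A^Tu^1=A^Tu^2$, we have $\langle u^1,Ah\rangle=\langle u^2,Ah\rangle$, so all these numbers $A_jh$ vanish. This contradicts (H2) at $\tilde u$. ∎

## 3. Lipschitzian approximation of solutions

For a compact convex set $U\subset\mathbb R^m$, call $D\ge0$ *admissible* if some $\omega:U\to[0,D]$ satisfies

$$\sum_j\theta_j\omega(v_j)-\omega(\bar v)\ge\tfrac12\sum_j\theta_j\|v_j-\bar v\|_*^2 \tag{3.1}$$

for every convex combination $\bar v=\sum\theta_jv_j$ of points of $U$. This is strong convexity of $\omega$, and $D$ is the quantity that governs Nesterov's smoothing [12].

We first prove an approximation theorem for abstract maps. Its reduction to reversible Markov chains is adapted from Ball's method for Lipschitz extension [2]. The estimate (3.4) is a form of Pisier's martingale cotype argument [13]. Fix a Euclidean norm on $P$ with $|p|\le\|p\|\le\gamma|p|$.

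**THEOREM 3.1:** *Let $N\subset P$, let $D$ be admissible for $U$, and let $\delta\ge0$. Consider maps $x:N\to\mathbb R^n$, $u:N\to U$ and $b:N\to\mathbb R^m$, where $b$ has Lipschitz constant $\beta$. Suppose that convex functions $\psi_p:\mathbb R^n\to[0,\infty)$ satisfy*

$$|x(p)-x(q)|^2+\psi_p(x(q))+\psi_q(x(p))\le\langle u(p)-u(q),b(p)-b(q)\rangle+\delta\|p-q\| \tag{3.2}$$

*for $p,q\in N$. Put $K=\beta\sqrt{D/8}+\gamma\delta/2$. Then for each $\varepsilon>0$ there is $F:N\to\mathbb R^n$, with Lipschitz constant at most $K/\varepsilon$, such that*

$$|F(p)-x(p)|^2+\psi_p(F(p))\le\varepsilon^2\qquad(p\in N).$$

PROOF: Each $F(p)$ is confined to a compact ball, and all the requirements are closed. By Tychonoff's theorem it suffices to treat a finite set $\{p_i\}$. Write $x_i,u_i,b_i,\psi_i$ for the corresponding data. We must make the convex functions

$$h_i(F)=|F_i-x_i|^2+\psi_i(F_i)-\varepsilon^2,\qquad h_{ij}(F)=|F_i-F_j|^2-(K/\varepsilon)^2\|p_i-p_j\|^2$$

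simultaneously nonpositive.

Suppose this is impossible. Their maximum is coercive, so it has a positive minimum. The optimality condition at a minimizer gives a convex combination of these functions with the same positive minimum. Each function is bounded below, so we may increase the weights slightly and keep the combination positive. After rescaling, we have $\pi_i>0$ with $\sum\pi_i=1$, and $c_{ij}=c_{ji}\ge0$, such that

$$\sum_i\pi_ih_i(F)+\sum_{i<j}c_{ij}h_{ij}(F)>0\quad\text{for all }F. \tag{3.3}$$

We construct an $F$ violating (3.3). Define

$$(\Delta v)_i=\pi_i^{-1}\sum_{j\ne i}c_{ij}(v_i-v_j),\qquad S_t=e^{-t\Delta},\qquad R=(I+\Delta)^{-1}=\int_0^\infty e^{-t}S_t\,dt.$$

The matrices $S_t$ and $R$ are stochastic, and self-adjoint for $(v,w)=\sum\pi_i\langle v_i,w_i\rangle$. Moreover,

$$(v,\Delta w)=\sum_{i<j}c_{ij}\langle v_i-v_j,w_i-w_j\rangle,\qquad (v,(I-R)w)=\tfrac12\sum_{i,j}\pi_iR_{ij}\langle v_i-v_j,w_i-w_j\rangle.$$

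Take $F=Rx$. Since $\Delta F=x-F$,

$$(F-x,F-x)+(F,\Delta F)=(x,(I-R)x).$$

Also $\psi_i(F_i)\le\sum_jR_{ij}\psi_i(x_j)$. By (3.2), therefore,

$$W:=(F-x,F-x)+\sum_i\pi_i\psi_i(F_i)+(F,\Delta F)\le(u,(I-R)b)+\frac\delta2\sum_{i,j}\pi_iR_{ij}\|p_i-p_j\|.$$

Put $\mathcal E=\sum_{i<j}c_{ij}\|p_i-p_j\|^2$. As $I-R\preceq\Delta$, we have $\sum\pi_iR_{ij}|p_i-p_j|^2\le2\mathcal E$. The last term is thus at most $\gamma\delta\sqrt{\mathcal E}$.

To estimate $(u,(I-R)b)$, put

$$u^t=S_tu,\qquad \Phi(t)=\sum_i\pi_i\omega(u_i^t),\qquad \Gamma(t)=\sum_{i<j}c_{ij}\|u_i^t-u_j^t\|_*^2.$$

By (3.1) and the identity $\sum_i\pi_i(S_s)_{ij}=\pi_j$,

$$\Phi(t)-\Phi(t+s)\ge\tfrac12\sum_{i,j}\pi_i(S_s)_{ij}\|u_j^t-u_i^{t+s}\|_*^2.$$

For $i\ne j$ we have $\pi_i(S_s)_{ij}=sc_{ij}+O(s^2)$, so the right side is $s\Gamma(t)+o(s)$. Hence $\Phi$ is nonincreasing, with $-\dot\Phi\ge\Gamma$ almost everywhere. It follows that

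$$\int_0^\infty\Gamma(t)\,dt\le D. \tag{3.4}$$

Using $I-R=R\Delta$ and the Cauchy–Schwarz inequality twice, we get

$$(u,(I-R)b)=\int_0^\infty e^{-t}(u^t,\Delta b)\,dt\le\beta\sqrt{\mathcal E}\int_0^\infty e^{-t}\sqrt{\Gamma(t)}\,dt\le\beta\sqrt{\mathcal ED/2}.$$

Altogether $W\le2K\sqrt{\mathcal E}\le\varepsilon^2+(K/\varepsilon)^2\mathcal E$, contrary to (3.3). ∎

The functions $\psi_p$ allow us to obtain exact feasibility without changing the leading constant.

**THEOREM 3.2:** *Assume (H1) and (H2). If $D$ is admissible for $U_0$, then*

$$\Pi^+\le\frac{\|B\|}{\mu}\sqrt{\frac D8}.$$

PROOF: Fix $\delta\in(0,\mu)$, and take $N$ and $u$ from Lemma 2.1. We shrink $N$ as needed. The positive constants $C_i$ are independent of $p,q$ and $\varepsilon$. Define the convex functions

$$\varphi_p(z)=\operatorname{dist}\big(g(x(p),p)+g'(x(p),p)(z-x(p)),\,Q^\circ\big).$$

By (2.1), $|x(p)-x(q)|^2=O(\|p-q\|)$. Taylor's formula and feasibility of $x(q)$ then give $\varphi_p(x(q))\le C_1\|p-q\|$.

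Thus (3.2) holds with $\psi_p=\delta\varphi_p/(2C_1)$ and $b(p)=Bp/(\mu-\delta)$, and with $\delta+\delta/(\mu-\delta)$ in place of $\delta$. Theorem 3.1 supplies $F$ with Lipschitz constant at most $K_\delta/\varepsilon$, where $K_\delta\to\|B\|\mu^{-1}\sqrt{D/8}$ as $\delta\to0$. By Taylor's formula again,

$$|F(p)-x(p)|\le\varepsilon,\qquad \operatorname{dist}(g(F(p),p),Q^\circ)\le C_2\varepsilon^2.$$

Let $g_=$ and $A_=$ be the equality parts of $g$ and $A$. The implicit-function theorem gives a $C^1$ map $\rho(z,p)\in z+\operatorname{range}A_=^T$, defined near $(x_0,p_0)$, with

$$g_=(\rho(z,p),p)=0,\qquad |\rho(z,p)-z|\le C_3|g_=(z,p)|.$$

If there are no equalities, take $\rho(z,p)=z$. The derivative of $\rho$ in $z$ at $(x_0,p_0)$ is the orthogonal projector onto $\ker A_=$. Hence, locally,

$$|\rho(z,p)-\rho(\tilde z,q)|\le(1+\delta)|z-\tilde z|+C_4\|p-q\|.$$

Scale $d$ in (H1) so that $A_jd\le-2$ for $j\in J$. For these $j$, and for $(z,p,\tau)$ near $(x_0,p_0,0)$, the derivative of $g_j(\rho(z+\tau d,p),p)$ in $\tau$ is at most $-1$. At $z=F(p)$ and $\tau=0$, its value is at most $C_5\varepsilon^2$. Consequently

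$$G(p)=\rho(F(p)+C_5\varepsilon^2d,\,p)$$

is feasible for small $\varepsilon$. Its error is at most $\varepsilon+C_6\varepsilon^2$, and its Lipschitz constant is at most $(1+\delta)K_\delta/\varepsilon+C_4$. So $\Pi^+\le(1+\delta)K_\delta$, and we let $\delta\to0$. ∎

**COROLLARY 3.3:** *Assume (H1) and (H2).*

*(a) For the Euclidean norm on $\mathbb R^m$, $\ \Pi^+\le\|B\|\operatorname{rad}U_0/(4\mu)$.*

*(b) For the maximum norm, if all constraints are inequalities and $\sum u_j\le M$ on $U_0$, where $M>0$, then*

$$\Pi^+\le\frac{M\|B\|}{\mu}\sqrt{\frac{\log(m+1)}8}.$$

PROOF: For (a), take $\omega(u)=\frac12|u-\bar u|^2$, where $\bar u$ is the center of the smallest ball containing $U_0$.

For (b), complete $u/M$ to a probability vector $v\in\mathbb R^{m+1}$, and take $\omega(u)=M^2(\log(m+1)+\sum v_j\log v_j)$. The left side of (3.1) is $M^2$ times an average of relative entropies. Pinsker's inequality $\mathrm{KL}(v,w)\ge\frac12\|v-w\|_1^2$ [4] therefore gives (3.1). ∎

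## 4. Lower bounds for problems with nonunique multipliers

From now on the perturbation is (1.2), so $\|B\|=1$. None of our lower bounds uses feasibility of $G$.

The idea is to tilt the constraints by an amount of order $t$, so that changes of order $t^2$ in $y$ move the solution by order $t$. For fixed probability weights $\theta_i$, write

$$\operatorname{sd}(v)=\Big(\tfrac12\sum_{i,j}\theta_i\theta_j\|v_i-v_j\|^2\Big)^{1/2},$$

using the norm of the space containing the $v_i$. In a Euclidean space this is the usual standard deviation, a seminorm bounded by $\max|v_i|$.

**LEMMA 4.1:** *Assume (H1), (H2) and (1.2). Let $u_i\in U_0$ be linearly independent, let $\xi_i\in\ker A$ and $\eta_i\in\mathbb R^m$, and let $T$ be an $m\times n$ matrix. Suppose that for each $i$:*

*(i) $T^Tu_i=-H(u_i)\xi_i$;*

*(ii) $\langle u,\eta_i+T\xi_i\rangle+\frac12\langle\xi_i,H(u)\xi_i\rangle$ is constant for $u\in U_0$.*

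*If $\operatorname{sd}(\xi)$ and $\operatorname{sd}(\eta)$ are positive, then $\Pi^-\ge\operatorname{sd}(\xi)^2/(4\operatorname{sd}(\eta))$.*

PROOF: Put $z_i=\eta_i+T\xi_i+\frac12g_0''(x_0)(\xi_i,\xi_i)$. By (ii), $u_i$ maximizes $\langle u,z_i\rangle$ over $U_0$. Linear programming duality gives $w_i$ such that

$$s_i:=z_i+Aw_i\in Q^\circ,\qquad\langle u_i,s_i\rangle=0.$$

For small $t>0$ set $x_i=x_0+t\xi_i+t^2w_i$. Then $\mathcal L'(x_i,u_i,0)=tH(u_i)\xi_i+o(t)$. By (i) and linear independence, there is a single matrix $E=tT+o(t)$ with $E^Tu_i=-\mathcal L'(x_i,u_i,0)$ for all $i$. Define

$$y_i=t^2s_i-g_0(x_i)-E(x_i-x_0),\qquad p_i=(E,y_i).$$

Since $A\xi_i=0$, we have $y_i=t^2\eta_i+o(t^2)$. Also $g(x_i,p_i)=t^2s_i$ and $\mathcal L'(x_i,u_i,p_i)=0$. Thus $x_i$ is stationary, and $x(p_i)=x_i$ for small $t$.

Fix a neighborhood $N$. It contains the $p_i$ for small $t$. If $G$ has error at most $\varepsilon$ and Lipschitz constant $L$ on $N$, then

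$$t\operatorname{sd}(\xi)-\varepsilon+O(t^2)\le\operatorname{sd}\big((G(p_i))_i\big)\le L\,t^2(\operatorname{sd}(\eta)+o(1)).$$

Choose $t=2\varepsilon/\operatorname{sd}(\xi)$ and let $\varepsilon\to0$. ∎

**THEOREM 4.2:** *Assume (H1), (H2) and (1.2).*

*(a) Let $u_+,u_-\in U_0$ be distinct, with midpoint $\tilde u$, and let $\xi\in\ker A$ be a unit vector. For any norm on $\mathbb R^m$,*

$$\Pi^-\ge\frac{\|u_+-u_-\|_*}{8\langle\xi,H(\tilde u)\xi\rangle}.$$

*In particular, if $\ker A\ne\{0\}$, then $\Pi^->0$ if and only if $U_0$ has more than one point.*

*(b) Suppose the norm on $\mathbb R^m$ is Euclidean, $H(u)=\mu I$ on $U_0$, and $\dim\ker A\ge\dim U_0$. (The last condition holds whenever $m\le n$.) Then*

$$\Pi^-=\Pi^+=\frac{\operatorname{rad}U_0}{4\mu}.$$

PROOF: If $U_0$ is a singleton, Theorem 3.2 with $D=0$ gives $\Pi^+=0$. Otherwise $f_0'(x_0)\ne0$, since (H1) would force $U_0=\{0\}$ if this gradient vanished. The affine hull of $U_0$ then omits the origin. So affine maps on $U_0$ extend to linear maps on $\mathbb R^m$, and affinely independent multipliers are linearly independent.

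For (a), put $\ell=\|u_+-u_-\|_*$ and $\lambda=\langle\xi,H(\tilde u)\xi\rangle\ge\mu$. Choose $w$ with $\|w\|=1$ and $\langle u_+-u_-,w\rangle=\ell$, and let $s(u)=2\langle u-\tilde u,w\rangle/\ell$. Take

$$\xi_\pm=\pm\xi,\qquad\eta_\pm=-\tfrac12g_0''(x_0)(\xi,\xi)\pm(2\lambda/\ell)w,$$

and choose $T$ so that, on $U_0$,

$$T^Tu=-\frac{1+s(u)}2H(u_+)\xi+\frac{1-s(u)}2H(u_-)\xi.$$

Condition (i) holds because $s(u_\pm)=\pm1$. Up to additive constants,

$$\langle u,T\xi_\pm\rangle=\mp\lambda s(u),\qquad\langle u,\eta_\pm\rangle+\tfrac12\langle\xi,H(u)\xi\rangle=\pm\lambda s(u),$$

so (ii) holds as well. With equal weights, $\operatorname{sd}(\xi_\pm)=1$ and $\operatorname{sd}(\eta_\pm)=2\lambda/\ell$. Lemma 4.1 gives (a).

For (b), let the smallest ball containing $U_0$ have center $\bar u$ and radius $r$. The center is in the convex hull of the points of $U_0$ at distance $r$ from it. By Carathéodory's theorem, $\bar u=\sum\theta_iu_i$ for affinely independent such points $u_i$. Let $V$ map the subspace parallel to $U_0$ linearly and isometrically into $\ker A$. Take

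$$\xi_i=V(u_i-\bar u),\qquad\eta_i=\mu(u_i-\bar u),\qquad T^Tu=-\mu V(u-\bar u)\quad(u\in U_0).$$

Then (i) is immediate, and (ii) follows from $\langle u,\eta_i+T\xi_i\rangle=\mu\langle\bar u,u_i-\bar u\rangle$. Here $\operatorname{sd}(\xi)=r$ and $\operatorname{sd}(\eta)=\mu r$, so $\Pi^-\ge r/(4\mu)$. Corollary 3.3(a) gives the opposite bound for $\Pi^+$. Finally, $\dim U_0\le m-\operatorname{rank}A$, which proves the parenthetical remark. ∎

Part (b) covers every projection onto a polyhedron that satisfies (H1) and has at most $n$ active constraints. For example, the last problem of [16] is, at $p=0$, to minimize $\frac12|x|^2$ with the constraint $x_1+x_2\ge1$ written twice. There $U_0=\{u\ge0:u_1+u_2=\frac12\}$. Its price under the full perturbation, in the Euclidean norm, is $\sqrt2/16$.

## 5. The sharp constant in the maximum norm

When each constraint is subject to its own error, the natural norm for $y$ is the maximum norm, which we use in this section. For $n,m\ge2$, consider the full perturbation of

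$$\text{minimize }\tfrac12|x|^2\quad\text{subject to}\quad1-x_1\le0\quad(\text{written }m\text{ times}). \tag{5.1}$$

Here $x_0=e_1$, (H1) holds, (H2) holds with $\mu=1$, and $U_0$ is the unit simplex. Lemma 2.1 with $\delta=\frac14$ gives

$$|x(p)-x(q)|^2\le3\|p-q\| \tag{5.2}$$

near $p=0$. The local Hölder constant is therefore bounded independently of $n$ and $m$. The price, however, is not.

**THEOREM 5.1:** *For (5.1),*

$$\tfrac14\sqrt{\min\{n-1,\lfloor\log_2m\rfloor\}}\ \le\ \Pi^-\le\Pi^+\ \le\ \min\Big\{9\sqrt n,\ \sqrt{\tfrac18\log(m+1)}\Big\}. \tag{5.3}$$

*If $m\to\infty$ and $n/\log m\to\infty$, then both prices are $(1+o(1))\sqrt{(\log m)/8}$. In particular, the constant in Corollary 3.3(b) cannot be reduced.*

The lower bounds use the following lemma, whose comparison along the edges of a cube is in the manner of Enflo [6].

**LEMMA 5.2:** *Let $1\le k<n$ and $\sigma\in(0,1]$. Let $Z$ be the convex hull of vectors $a_1,\dots,a_m\in\{\pm1\}^k$. Suppose the average of $\operatorname{dist}(\sigma w,Z)$ over $w\in\{\pm1\}^k$ is at most $\alpha\sigma\sqrt k$, where $\alpha<1$. Then, for (5.1),*

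$$\Pi^-\ge(1-\alpha)^2\sigma\sqrt k/4.$$

PROOF: Write the projection of $\sigma w$ on $Z$ as a convex combination $z_w=\sum u_ja_j$, and put $c_w=\langle z_w,\sigma w-z_w\rangle$. Then $\langle a_j,\sigma w-z_w\rangle\le c_w$, with equality when $u_j>0$.

For small $t>0$, let $E$ have rows $(0,-ta_j,0)$, the blocks having lengths $1$, $k$ and $n-k-1$. Define

$$\tau_w=(1-t^2c_w)^{-1},\qquad(y_w)_j=\tau_wt^2\sigma\langle a_j,w\rangle,\qquad p_w=(E,y_w).$$

At the point $\tau_w(1,tz_w,0)$, the $j$th constraint has value $\tau_wt^2(\langle a_j,\sigma w-z_w\rangle-c_w)$. This point is therefore feasible, and it is stationary with multiplier $\tau_wu$. Hence it is $x(p_w)$.

Let $G$ have error at most $\varepsilon$ and Lipschitz constant $L$ on a fixed neighborhood of $0$. Let $X$ be the average over $w$ of $\sum_{l=1}^kw_lG_{l+1}(p_w)$. Accuracy gives

$$X\ge t(1-\alpha)\sigma k-\varepsilon\sqrt k+O(t^3).$$

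Changing one sign of $w$ changes $p_w$ by $2\sigma t^2+O(t^4)$ in norm. In the $l$th summand, pair the vectors $w$ that differ only in coordinate $l$. This gives

$$X\le kL(\sigma t^2+O(t^4)).$$

Choose $t=2\varepsilon/((1-\alpha)\sigma\sqrt k)$ and let $\varepsilon\to0$. ∎

PROOF OF THEOREM 5.1: For the lower bound in (5.3), take $k=\min\{n-1,\lfloor\log_2m\rfloor\}$. List all the sign vectors, with repetitions if necessary, and apply Lemma 5.2 with $\sigma=1$ and $\alpha=0$.

For the asymptotic lower bound we use a random covering, as in rate-distortion theory [4]. Fix an integer $s\ge2$ and put $\sigma=1/s$. Let $k$ be the largest multiple of $2s$ with

$$\tfrac12k\sigma^2(1+\sigma^2)\le\log m.$$

Eventually $1\le k<n$. Choose the $a_j$ independently and uniformly in $\{\pm1\}^k$. For fixed $w$, let $\nu$ count the indices with $\langle a_j,w\rangle=\sigma k$, and let $\pi$ be the probability of this event for one index.

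The standard bound $\binom{k}{i}\ge e^{k\,\mathrm{Ent}(i/k)}/(k+1)$, with $\mathrm{Ent}$ the binary entropy [4, Ch. 11], gives

$$\pi\ge\frac1{k+1}\exp\Big(-k\sum_{i\ge1}\frac{\sigma^{2i}}{2i(2i-1)}\Big)\ge\frac{\exp(-k\sigma^2/2-k\sigma^4/4)}{k+1}.$$

Conditional on the set of counted indices, the corresponding vectors are independent, with mean $\sigma w$ and squared length $k$. If $\nu\ge1$, their average lies in $Z$ and has mean squared distance at most $k/\nu$ from $\sigma w$. If $\nu=0$, we still have $\operatorname{dist}(\sigma w,Z)^2\le4k$. Since $\nu$ is binomial,

$$\mathbb E\operatorname{dist}(\sigma w,Z)^2\le4k\,\mathbb E\frac1{\nu+1}\le\frac{4k}{(m+1)\pi}\le4k(k+1)e^{-k\sigma^4/4}.$$

Averaging over $w$, we find a choice of the $a_j$ for which Lemma 5.2 applies with

$$\alpha^2=4\sigma^{-2}(k+1)e^{-k\sigma^4/4}\to0.$$

Since $k\sigma^2\sim2(\log m)/(1+\sigma^2)$,

$$\liminf\frac{\Pi^-}{\sqrt{\log m}}\ge\frac1{\sqrt{8(1+\sigma^2)}}.$$

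Now let $s\to\infty$. The matching upper bound is Corollary 3.3(b).

It remains to show that $\Pi^+\le9\sqrt n$. Take $N$ on which (5.2) holds and the rows of $E$ have length at most $\frac13$. Define

$$Y(p)=\Big\{z:\ |z-x(q)|\le\varepsilon+\frac{3\|p-q\|}{2\varepsilon}\ \text{ for all }q\in N\Big\}.$$

This compact convex set lies within $\varepsilon$ of $x(p)$. By (5.2), $x(p)$ satisfies each defining inequality with slack at least $\varepsilon/2$. A point of $Y(\tilde p)$ violates those inequalities by at most $\zeta=3\|p-\tilde p\|/(2\varepsilon)$. Moving it the fraction $\zeta/(\zeta+\varepsilon/2)$ of the way to $x(p)$ puts it in $Y(p)$. The distance moved is at most $\zeta(\varepsilon+\zeta)/(\zeta+\varepsilon/2)\le2\zeta$. So $Y$ has Lipschitz constant at most $3/\varepsilon$ in the Hausdorff metric.

The Steiner point of a nonempty compact convex subset of $\mathbb R^n$ belongs to the set, and has Lipschitz constant at most $\sqrt n$ in that metric [3, Ch. 2]. Let $G(p)$ be the Steiner point of $Y(p)$ plus $2\varepsilon e_1$. Each constraint at $G(p)$ is at most $\frac43\varepsilon-\frac23(2\varepsilon)=0$. The error of $G$ is at most $3\varepsilon$, and its Lipschitz constant is at most $3\sqrt n/\varepsilon$. ∎

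We close by showing that the most familiar smoothing does not attain the optimal constant.

**PROPOSITION 5.3:** *Let $m\ge4$ be even. In the full perturbation of (5.1), let $G_\kappa(p)$ minimize $\frac12|x|^2$ subject to $\kappa\log\sum_j\exp(g_j(x,p)/\kappa)\le0$. On every sufficiently small neighborhood $N$ of $0$,*

$$\liminf_{\kappa\downarrow0}\ \Big(\sup_{p\in N}|G_\kappa(p)-x(p)|\Big)\operatorname{Lip}(G_\kappa|_N)\ \ge\ \tfrac12\big(\sqrt{\log(m-1)}-1\big).$$

PROOF: For fixed real numbers $a_j,b_j$, let $E$ have rows $-\sqrt\kappa\,a_je_2^T$, and let $y=\kappa b$. Write $x_2=\sqrt\kappa\,\xi$. The constraints reduce to $x_1\ge1+\kappa h(\xi)$, where

$$h(\xi)=\max_j(b_j-a_j\xi)\qquad\text{or}\qquad h(\xi)=\log\sum_je^{b_j-a_j\xi}$$

in the exact and smoothed problems respectively. Thus $\xi$ minimizes the convex function

$$\frac{\max\{0,1+\kappa h(\xi)\}^2-1}{2\kappa}+\frac{\xi^2}2.$$

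As $\kappa\to0$, this converges locally uniformly to the strongly convex function $h(\xi)+\xi^2/2$, so the minimizers converge.

First take $a_1=\alpha:=\sqrt{\log(m-1)}$ and $b_1=\alpha^2$, with all other $a_j,b_j$ zero. The exact limit is $\xi=\alpha$. The smoothed limit solves $\xi(1+e^{\alpha\xi})=\alpha$, so it lies in $[0,1]$. The error is therefore at least $\sqrt\kappa(\alpha-1-o(1))$.

Next take half of the $a_j$ equal to $1$ and half equal to $-1$, with $b_j=sa_j$. The smoothed limit solves $\xi=\tanh(s-\xi)$, so $\xi/s\to\frac12$ as $s\to0$. Comparison with $s=0$ gives $\liminf\sqrt\kappa\operatorname{Lip}(G_\kappa|_N)\ge\frac12$. Multiplying the two estimates proves the claim. ∎

For large even $m$ and $n/\log m\to\infty$, this bound exceeds the optimal value in Theorem 5.1 by a factor tending to $\sqrt2$.
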